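# A short proof of consistency for nonparametric estimators over metric graphs

Claude

*Autonomous unpublished manuscript*

## Summary

This work gives short, self-contained proofs of the convergence rates of Clemente et al. (2026) for penalized regression and penalized density estimation over a finite connected metric graph. As in the original proofs, the true function belongs to the Sobolev space over which the criterion is minimized, vertex conditions included, and the regression design approaches, edge by edge, a density bounded away from zero. One elementary inequality serves both problems, and no eigenvalues, entropy bounds or linearized estimators are needed. When $\lambda\to0$ and $n\lambda^{1/2}\to\infty$, the symmetrized Kullback–Leibler error of the density estimator is shown to be of order $n^{-1}\lambda^{-1/4}+\lambda$ at most, in probability and in mean. This improves the published bound $n^{-1}\lambda^{-1/2}+\lambda$ and removes an assumption on the behaviour of the estimator. The variance bound for regression improves in the same way.

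*Some key words:* Metric graph, nonparametric density estimation, nonparametric regression, roughness penalty, sampling inequality

## 1. Introduction

Convergence rates for estimators with roughness penalties are traditionally derived by spectral methods; see Cox (1984) and Wahba (1990) for regression, and Silverman (1982), Cox & O'Sullivan (1990) and Gu & Qiu (1993) for likelihood problems. For a log-density, one diagonalizes the penalty, estimates its eigenvalues, studies the minimizer of a quadratic approximation to the criterion, and compares that minimizer with the estimator. Other routes are available. Van de Geer (2000) uses entropy bounds. Eggermont & LaRiccia (2006) study spline regression through the reproducing kernel of a Sobolev norm that depends on the smoothing parameter. Huang & Su (2021) treat finite-dimensional spline spaces by combining concavity, eigenvalue estimates and a penalized population maximizer. Bach (2010) and Marteau-Ferey et al. (2019) control non-quadratic losses by self-concordance, with the fastest rates of the latter work requiring an assumed bound on the effective dimension.

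Over metric graphs, whose analysis is described by Berkolaiko & Kuchment (2013), statistical theory is more recent. Bolin et al. (2024) have constructed Whittle–Matérn fields. Clemente et al. (2026) have introduced regression and density estimators with a second-derivative penalty, and Bolin et al. (2026) have shown how to solve the regression problem without discretization error. The main results of Clemente et al. (2026) are two consistency statements. The one for densities, their Theorem 7, follows the spectral route. It relies on the eigenvalues of quantum graphs and on Theorem 5.2 of Gu & Qiu (1993), and it assumes that the estimator and its linearization lie in a set where the likelihood is uniformly curved. The one for regression, their Theorems 4 and 5 and Corollary 3, uses a Poincaré inequality proved by compactness, a quadrature lemma of Cox (1984), and a perturbation argument in a dual Sobolev space.

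In this paper we derive both statements from one inequality, Lemma 1, whose proof uses integration by parts and the fundamental theorem of calculus. Regression then reduces to completing a square. Density estimation reduces to testing the score equation against the error, which gives a linear inequality for the norm of that error. The whole proof of the density rate consists of Sections A.1 and C.2. It uses only elementary facts on Hilbert spaces and on Sobolev spaces over an interval.

The ingredients have precedents. Lemma 1 is a graph version of the sampling inequalities of spline theory (Utreras, 1988; Wendland & Rieger, 2005). Bounding random sums through a parameter-dependent reproducing kernel is the device of Eggermont & LaRiccia (2006). The score identity (C.1) appears in Gu & Qiu (1993) and Clemente et al. (2026). The last step in Section C.2 is a scalar form of the Newton-decrement bound of self-concordant analysis (Nesterov & Nemirovskii, 1994; Bach, 2010; Marteau-Ferey et al., 2019). The simplification lies in how they are combined. We compare the estimator directly with the truth, and a single bound on point evaluation controls both the noise and the nonlinearity. The spectral analysis, the intermediate minimizer and the curvature assumption then become unnecessary.

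## 2. Sobolev spaces and a sampling inequality on graphs

### 2.1. *Metric graphs and functional spaces*

Let $G$ be a connected metric graph with finitely many edges, each edge $e$ being identified with an interval $[0,\ell_e]$, where $0<\ell_e<\infty$. Set $\ell=\min_e\ell_e$ and $|G|=\sum_e\ell_e$. Derivatives are taken along edges. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(G)$, $\|\cdot\|_\infty$ for the supremum norm, and $\mu(u)=\int_Gu\,d\mu$ for a measure $\mu$.

Fix a possibly empty set $V_D$ of vertices of degree one, and a function $\gamma$ on $V_D$.

**Definition 1.** *The space $H^2_{NK,\gamma}(G)$ consists of the continuous functions on $G$ that belong to $H^2(e)$ on every edge, equal $\gamma$ on $V_D$, and have outgoing derivatives summing to zero at every other vertex. When $V_D=\emptyset$ it is denoted by $H^2_{NK}(G)$.*

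We abbreviate $H=H^2_{NK,0}(G)$, which is a closed subspace of $\bigoplus_eH^2(e)$. For $u\in H$, integrate $(u')^2$ by parts on each edge. The boundary terms at a vertex add up to zero, since either $u$ or the sum of its outgoing derivatives vanishes there. Hence

$$\|u'\|^2=-\langle u,u''\rangle\le\|u\|\,\|u''\|. \tag{1}$$

### 2.2. *Sampling inequality over graphs*

The results of this section are proved in Section A. Given $\lambda>0$, set

$$h=\min(\lambda^{1/4},\ell),$$

and cut each edge $e$ into $\lceil\ell_e/h\rceil$ open intervals of equal length, called *cells*. Their lengths lie between $h/2$ and $h$. For a probability measure $\mu$ on $G$, define

$$(u,v)_\lambda=\mu(uv)+\lambda\langle u'',v''\rangle,\qquad\|u\|_\lambda^2=(u,u)_\lambda .$$

**Lemma 1 (Sampling inequality).** *Suppose that $\mu(I)\ge kh/4$ for every cell $I$, where $k>0$, and set $A=16\max(1,1/k)$. Then, for all $u\in H$,*

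$$\|u\|^2\le A\|u\|_\lambda^2,\qquad\|u\|_\infty^2\le\frac Ah\|u\|_\lambda^2. \tag{2}$$

*Consequently $H$ is a separable Hilbert space under $(\cdot,\cdot)_\lambda$, and for each $p\in G$ there is $K_p\in H$ such that*

$$u(p)=(K_p,u)_\lambda\quad(u\in H),\qquad\|K_p\|_\lambda^2\le A/h. \tag{3}$$

The next lemma is needed only for the existence of the density estimator and for regression with unbounded $\lambda$.

**Lemma 2 (Poincaré inequality).** *If $u\in H$ vanishes at some point of $G$, then $\|u\|_\infty\le|G|^{3/2}\|u''\|$.*

## 3. Nonparametric regression over graphs

### 3.1. *Statistical model*

The results of this section are proved in Section B. Let $p_1,\dots,p_n\in G$ be fixed locations with empirical measure $P_n$. We observe $y_i=f_0(p_i)+\varepsilon_i$, where $f_0\in H^2_{NK,\gamma}(G)$ and the errors are centred and uncorrelated, with common variance $\sigma^2$. The estimator is

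$$\hat f=\underset{f\in H^2_{NK,\gamma}(G)}{\arg\min}\ \Big[\frac1n\sum_{i=1}^n\{y_i-f(p_i)\}^2+\lambda\|f''\|^2\Big]. \tag{4}$$

Its bias is $\mathcal B=f_0-\mathbb E\hat f$ and its integrated variance is $\mathrm{Var}(\hat f)=\int_G\mathrm{var}\{\hat f(p)\}\,dp$, so that $\mathbb E\|\hat f-f_0\|^2=\|\mathcal B\|^2+\mathrm{Var}(\hat f)$.

### 3.2. *Consistency of the regression estimator*

For a fixed probability measure $P$ on $G$, let $d_n=\sup_I|P_n(I)-P(I)|$, where $I$ ranges over the open subintervals of the edges.

*Assumption* 1. The measure $P$ has a density bounded below by a constant $k>0$.

**Theorem 1.** *Let Assumption 1 hold, let $f_0\in H^2_{NK,\gamma}(G)$, and suppose that $d_n\le kh/4$. Then problem (4) has a unique solution, and*

$$\|\mathcal B\|^2\le A\lambda\|f_0''\|^2,\qquad\sup_{p\in G}\mathrm{var}\{\hat f(p)\}\le\frac{A\sigma^2}{nh}.$$

*If $V_D\ne\emptyset$, the supremum is also at most $|G|^3\sigma^2/(n\lambda)$.*

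**Corollary 1.** *Let Assumption 1 hold, let $f_0\in H^2_{NK,\gamma}(G)$, and let $\lambda=\lambda_n$.*

(i) *Suppose that $d_n\to0$ and $d_n/\lambda_n\to0$, and that either $V_D\neq\emptyset$ or $\lambda_n$ is bounded. Then*

$$\|\mathcal B\|^2=O(\lambda_n),\qquad\mathrm{Var}(\hat f)=O(\sigma^2n^{-1}\lambda_n^{-1/2}).$$

*For $\lambda_n=n^{-2/3}$, this gives $\mathbb E\|\hat f-f_0\|^2=O(n^{-2/3})$.*

(ii) *Suppose that $\lambda_n\to0$ and $d_n=o(\lambda_n^{1/4})$. Then*

$$\mathbb E\|\hat f-f_0\|^2=O(n^{-1}\lambda_n^{-1/4}+\lambda_n).$$

*For $\lambda_n=n^{-4/5}$, this is $O(n^{-4/5})$.*

Part (i) contains Theorems 4 and 5 and Corollary 3 of Clemente et al. (2026), whose proofs take $V_D\ne\emptyset$. Their smoothness condition and upper bound on the design density are not needed.

*Remark* 1. Clemente et al. (2026) describe the design discrepancy through distribution functions on $\mathbb R^d$ restricted to $G$, but their Section B.2 uses it as a bound on the Kolmogorov distance along each edge. We adopt the latter meaning, under which our $d_n$ is at most twice theirs. The literal ambient definition would not constrain the design. On the segment joining $(0,1)$ to $(1,0)$ it gives a discrepancy of at most $1/n$ for any distinct locations, even if they all lie in one half of the segment.

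## 4. Nonparametric density estimation over graphs

### 4.1. *Statistical model*

The results of this section are proved in Section C. Here $V_D=\emptyset$, so that $H=H^2_{NK}(G)$. Let $p_1,\dots,p_n$ be independent draws from a distribution $P$ with density $e^{g_0}$, and let $P_n$ be their empirical measure. The estimator of the log-density is

$$\hat g=\underset{g\in H}{\arg\min}\ L(g),\qquad L(g)=-P_n(g)+\int_Ge^g+\lambda\|g''\|^2. \tag{5}$$

**Theorem 2.** *For every $\lambda>0$, problem (5) has a unique solution. It satisfies $\int_Ge^{\hat g}=1$ and*

$$\int_Gve^{\hat g}+2\lambda\langle\hat g'',v''\rangle=P_n(v)\qquad(v\in H). \tag{6}$$

### 4.2. *Consistency of the density estimator*

The error is measured by the symmetrized Kullback–Leibler divergence

$$D_{sKL}(g_0,\hat g)=\int_G(\hat g-g_0)(e^{\hat g}-e^{g_0}).$$

*Assumption* 2. The true log-density $g_0$ belongs to $H^2_{NK}(G)$.

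Then $g_0$ is continuous, so $k=\min_Ge^{g_0}$ is positive. With $A$ as in Lemma 1, set

$$\kappa^2=A\lambda^{-1/4},\qquad r=2\kappa^2/n+8\lambda\|g_0''\|^2 .$$

**Theorem 3.** *Let Assumption 2 hold. If $0<\lambda\le\ell^4$ and $4\kappa^2r\le\delta<1$, then $D_{sKL}(g_0,\hat g)\le2r/\delta$ with probability at least $1-\delta$. In particular, as $\lambda\to0$ and $n\lambda^{1/2}\to\infty$,*

$$D_{sKL}(g_0,\hat g)=O_p(n^{-1}\lambda^{-1/4}+\lambda).$$

Since $\lambda^{-1/4}\le\lambda^{-1/2}$ for $\lambda\le1$, this gives Theorem 7 of Clemente et al. (2026) over its whole range of $\lambda$, without their Assumption 4. That theorem is written with the symbol $O$ and proved as a bound in probability. A short additional argument shows that the bound also holds in mean.

**Corollary 2.** *Under Assumption 2, as $\lambda\to0$ and $n\lambda^{1/2}\to\infty$,*

$$\mathbb E\,D_{sKL}(g_0,\hat g)=O(n^{-1}\lambda^{-1/4}+\lambda).$$

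*For $\lambda=n^{-4/5}$, this is $O(n^{-4/5})$.*

*Remark* 2. Assumption 3 of Clemente et al. (2026) asks that $g_0$ be bounded with $\|g_0''\|<\infty$, and leaves the vertex conditions implicit. Their Lemma 4 uses these conditions when it takes $\hat g-g_0$ as a test function in $H^2_{NK}(G)$. They cannot be omitted from our Assumption 2: if $G=[0,1]$, $g_0(x)=x-\log(e-1)$ and $\lambda=n^{-2/3}$, then $D_{sKL}(g_0,\hat g)$ is not $O_p(n^{-1}\lambda^{-1/2}+\lambda)$; see Section C.4.

## 5. Discussion

Lemma 1 uses the vertex conditions only through inequality (1). As a result, the constants in Theorem 3 depend only on the minimum of the true density and on $\|g_0''\|$, provided that $\lambda^{1/4}$ does not exceed the shortest edge length. Vertex degrees and cycles play no role. The proof also explains the condition $n\lambda^{1/2}\to\infty$. The noise has norm of order $\kappa n^{-1/2}$ at most, and passing to the supremum norm costs a second factor $\kappa$. The condition says exactly that the product $\kappa^2n^{-1/2}$ tends to zero.

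The rate $n^{-4/5}$ is the familiar one for a second-derivative penalty on an interval. We have proved upper bounds only, and only for the exact minimizers of (4) and (5). The error of a finite element discretization would need a separate analysis.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* **4**, 384–414.

Berkolaiko, G. & Kuchment, P. (2013). *Introduction to Quantum Graphs*. American Mathematical Society.

Bolin, D., Cordeiro, J., Simas, A. & Wallin, J. (2026). Intrinsic Gaussian fields and exact nonparametric regression on metric graphs. arXiv:2612.00214.

Bolin, D., Simas, A. B. & Wallin, J. (2024). Gaussian Whittle–Matérn fields on metric graphs. *Bernoulli* **30**, 1611–1639.

Clemente, A., Arnone, E., Mateu, J. & Sangalli, L. M. (2026). Nonparametric estimators over metric graphs. *Biometrika*, asag029.

Cox, D. D. (1984). Multivariate smoothing spline functions. *SIAM Journal on Numerical Analysis* **21**, 789–813.

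Cox, D. D. & O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *The Annals of Statistics* **18**, 1676–1695.

Eggermont, P. P. B. & LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series. arXiv:math/0612776.

Gu, C. & Qiu, C. (1993). Smoothing spline density estimation: Theory. *The Annals of Statistics* **21**, 217–234.

Huang, J. Z. & Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. *The Annals of Statistics* **49**, 3383–3407.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. & Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. arXiv:1902.03046.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*. Cambridge University Press, pp. 148–188.

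Nesterov, Y. & Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Utreras, F. I. (1988). Convergence rates for multivariate smoothing spline functions. *Journal of Approximation Theory* **52**, 1–27.

van de Geer, S. A. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.

Wendland, H. & Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik* **101**, 729–748.

# Supplementary Material

## A. Proofs of Section 2

### A.1. *Proof of Lemma 1*

Let $T=\sum_I\sup_Iu^2$, the sum being over cells. Then $\|u\|^2\le hT$ and $\|u\|_\infty^2\le T$. For $p,q$ in a cell $I$ we have $u(p)^2\le u(q)^2+2\int_I|uu'|$. Take the supremum over $p$, average over $q\in I$ with respect to $\mu$, and sum over cells:

$$T\le\frac{4}{kh}\mu(u^2)+2\|u\|\,\|u'\| .$$

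By (1) and the weighted arithmetic–geometric mean inequality,

$$2\|u\|\,\|u'\|\le2\|u\|^{3/2}\|u''\|^{1/2}\le T^{3/4}\big(16h^3\|u''\|^2\big)^{1/4}\le\tfrac34T+4h^3\|u''\|^2 .$$

Therefore $hT\le(16/k)\mu(u^2)+16h^4\|u''\|^2\le A\|u\|_\lambda^2$, which proves (2).

By (1), (2) and the embedding $H^2(e)\subset C^0(e)$, the norm $\|\cdot\|_\lambda$ is equivalent on $H$ to that of $\bigoplus_eH^2(e)$. Thus $H$ is complete and separable, and (3) follows from (2) by the Riesz representation theorem. □

### A.2. *Proof of Lemma 2*

Integrate $u'$ along a simple path starting at a zero of $u$, and apply the Cauchy–Schwarz inequality and (1):

$$\|u\|_\infty^2\le|G|\,\|u'\|^2\le|G|\,\|u\|\,\|u''\|\le|G|^{3/2}\|u\|_\infty\|u''\| .\qquad\square$$

## B. Proofs of Section 3

### B.1. *Proof of Theorem 1*

Every cell has $P_n(I)\ge kh/2-d_n\ge kh/4$, so Lemma 1 applies with $\mu=P_n$. Define $b,w\in H$ by

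$$(b,u)_\lambda=\lambda\langle f_0'',u''\rangle\quad(u\in H),\qquad w=\frac1n\sum_{i=1}^n\varepsilon_iK_{p_i}.$$

The element $b$ exists by the Riesz theorem, and $\|b\|_\lambda\le\lambda^{1/2}\|f_0''\|$. The admissible functions in (4) are $f=f_0+u$ with $u\in H$. Up to a term not depending on $u$, the criterion equals $\|u\|_\lambda^2-2(w-b,u)_\lambda$. Its unique minimizer is therefore

$$\hat f=f_0-b+w .$$

Since $\mathbb Ew=0$, we have $\mathcal B=b$, and (2) gives the bias bound. Since $K_{p_i}(p)=(K_p,K_{p_i})_\lambda=K_p(p_i)$ and the errors are uncorrelated,

$$\mathrm{var}\{\hat f(p)\}=\frac{\sigma^2}{n}P_n(K_p^2)\le\frac{\sigma^2}{n}\|K_p\|_\lambda^2\le\frac{A\sigma^2}{nh}.$$

If $V_D\ne\emptyset$, Lemma 2 applies to every $u\in H$. It gives $\|K_p\|_\lambda^2\le|G|^3/\lambda$, and the last claim follows. □

### B.2. *Proof of Corollary 1*

In case (i), $d_n\lambda_n^{-1/4}=d_n^{3/4}(d_n/\lambda_n)^{1/4}\to0$. Hence $d_n/h\to0$ in both cases, and Theorem 1 applies for large $n$. On any bounded range of $\lambda$ we have $h^{-1}=O(\lambda^{-1/4})$ and $\lambda^{-1/4}=O(\lambda^{-1/2})$. For $\lambda\ge1$ and $V_D\neq\emptyset$, use the last bound of Theorem 1 and $\lambda^{-1}\le\lambda^{-1/2}$. Integrating the variance over $G$ gives both statements. □

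## C. Proofs of Section 4

### C.1. *Proof of Theorem 2*

For $g\in H$ let $m=|G|^{-1}\int_Gg$. As $G$ is connected, $g-m$ has a zero. Lemma 2 and Jensen's inequality give

$$L(g)\ge\big(|G|e^m-m\big)+\big(\lambda\|g''\|^2-|G|^{3/2}\|g''\|\big).$$

Thus $m$ and $\|g''\|$ are bounded on each sublevel set of $L$. By Lemma 2 and (1), these sets are bounded in $\bigoplus_eH^2(e)$. Since $L$ is continuous and strictly convex, they are weakly compact, and $L$ has a unique minimizer. Differentiating $L(\hat g+tv)$ at $t=0$ gives (6), and the choice $v=1$ gives $\int_Ge^{\hat g}=1$. □

### C.2. *Proof of Theorem 3*

Here $h=\lambda^{1/4}$ and every cell has $P(I)\ge kh/2$, so Lemma 1 applies with $\mu=P$ and $A/h=\kappa^2$. Set

$$u=\hat g-g_0,\qquad N=\|u\|_\lambda,\qquad D=D_{sKL}(g_0,\hat g)=P\{u(e^u-1)\},$$

and

$$\xi=\frac1n\sum_{i=1}^n(K_{p_i}-\mathbb EK_{p_i}),\qquad Z=\|\xi\|_\lambda+2\lambda^{1/2}\|g_0''\| .$$

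By (3), $(P_n-P)(v)=(\xi,v)_\lambda$ for all $v\in H$. The $K_{p_i}$ are independent and have norm at most $\kappa$, so $\mathbb E\|\xi\|_\lambda^2\le\kappa^2/n$. Hence $\mathbb EZ^2\le r$.

Taking $v=u$ in (6) and subtracting $P(u)$ from both sides, we obtain

$$D+2\lambda\|u''\|^2=(P_n-P)(u)-2\lambda\langle g_0'',u''\rangle\le ZN. \tag{C.1}$$

For real $t$ we have $|e^t-1|\ge1-e^{-|t|}\ge|t|/(1+|t|)$, and so $t(e^t-1)\ge t^2/(1+|t|)$. Therefore

$$D+2\lambda\|u''\|^2\ge\frac{N^2}{1+\|u\|_\infty}\ge\frac{N^2}{1+\kappa N}, \tag{C.2}$$

where the last step is (2). Together, (C.1) and (C.2) give

$$N\le Z+\kappa ZN .$$

By Markov's inequality, $Z^2\le r/\delta$ with probability at least $1-\delta$. On this event $\kappa Z\le1/2$, so $N\le2Z$, and (C.1) yields $D\le2Z^2\le2r/\delta$.

Finally, $\kappa^2r=O(n^{-1}\lambda^{-1/2}+\lambda^{3/4})$ tends to zero when $\lambda\to0$ and $n\lambda^{1/2}\to\infty$. The bound then applies eventually for every fixed $\delta\in(0,1)$, so $D=O_p(r)$. □

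### C.3. *Proof of Corollary 2*

Keep the notation of Section C.2, and let $C$ denote constants independent of $n$ and $\lambda$. Set $M=\|u\|_\infty$ and $S=D+2\lambda\|u''\|^2$. From (C.1) and (C.2),

$$k\|u\|^2\le N^2\le(1+M)S,\qquad S\le(1+M)Z^2 .$$

Both $e^{\hat g}$ and $e^{g_0}$ integrate to one, so $u$ has a zero. Integrating $(u^2)'$ along a simple path from that zero, and using (1) and $\|u''\|^2\le S/\lambda$, we get

$$M^2\le2\|u\|^{3/2}\|u''\|^{1/2}\le C\lambda^{-1/4}(1+M)^{3/4}S\le C\lambda^{-1/4}(1+M)^{7/4}Z^2 .$$

Thus either $M\le1$ or $1+M\le CZ^8/\lambda$. For every sample, it follows that

$$D\le S\le2Z^2+CZ^{10}/\lambda .$$

We now use the bounded differences inequality (McDiarmid, 1989). If a function $Y$ of $n$ independent variables changes by at most $c$ when any one of them is changed, then $\mathrm{pr}(Y>\mathbb EY+t)\le\exp\{-2t^2/(nc^2)\}$ for $t>0$. For $Y=\|\xi\|_\lambda$ we have $c=2\kappa/n$ and $\mathbb EY\le\kappa n^{-1/2}$. Integrating the tail gives $\mathbb EY^{10}\le C(\kappa^2/n)^5$, and hence $\mathbb EZ^{10}\le Cr^5$. Consequently $\mathbb ED\le r(2+Cr^4/\lambda)$, and $r^4/\lambda=O(n^{-4}\lambda^{-2}+\lambda^3)\to0$. □

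### C.4. *Proof of the claim in Remark 2*

Here $h=\lambda^{1/4}=n^{-1/6}$, and the rate in question is $D=O_p(h^4)$. Fix a smooth function $\varphi$ on $[0,\infty)$ that equals $x^2$ near zero and vanishes for $x\ge1/2$. Then $v(x)=\varphi(x/h)$ belongs to $H$. The error $u=\hat g-g_0$ satisfies $u''=\hat g''$ and $u'(0)=-1$, so two integrations by parts give $\langle\hat g'',v''\rangle=2h^{-2}+\langle u,v^{(4)}\rangle$. Substituting in (6),

$$4h^2\le|(P_n-P)(v)|+C\int_0^h\big(|u|+|e^u-1|\big).$$

The first term is $O_p\{(h/n)^{1/2}\}=O_p(h^{7/2})$. With $\rho(t)=t(e^t-1)$, considering $|t|\le1$ and $|t|>1$ separately shows that $|t|+|e^t-1|\le C\{\rho(t)^{1/2}+\rho(t)\}$. The integral is therefore at most $C\{(hD)^{1/2}+D\}$. If $D=O_p(h^4)$, we would obtain $4h^2=O_p(h^{5/2})$, which is impossible as $h\to0$. □
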